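# When Does Mixup Guarantee Robustness and Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup is usually explained through a quadratic approximation of its loss and through complexity bounds for particular models. We ask what the exact Mixup loss guarantees for an arbitrary measurable predictor. We focus on recursive Mixup, which mixes a fresh example, with weight $\lambda$, into the previous mixed example. The data are any mixture of components in $\mathbb R^d$ with Poincaré constant $\kappa$. For generalization, we prove that for small $\lambda$ no model can overfit: the training and test Mixup losses are close simultaneously for all measurable predictors, with polynomially many samples $n$. For inputs of squared norm $(1+o(1))d$ and a range of sample sizes, this property has a sharp threshold at $\lambda=(\log n)/d$. For robustness, the Mixup loss bounds the adversarial error of a simple readout, with no dependence on $d$, when $(1-\lambda)^2>1-1/\kappa$. Under the opposite strict inequality, no readout has such a bound. Both guarantees provably fail for ordinary two-example Mixup.

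## 1 Introduction

Mixup (Zhang et al., 2018) fits a model to weighted averages of training inputs, with the same averages of the labels as targets. Zhang, Deng, Kawaguchi, Ghorbani and Zou (2021) gave an influential account of its benefits. They rewrite Mixup as the perturbation of one input by another, expand the loss to second order, and study the resulting regularizer. Their analysis leaves two questions open.

*Adversarial robustness.* They show that the quadratic approximation of the Mixup loss dominates that of an adversarial loss, at a radius that depends on the trained model. This addresses small single-step attacks. Can the Mixup loss itself control the error under every attack of a prescribed size?

*Generalization.* Their bounds cover generalized linear models and two-layer networks under a constraint suggested by the regularizer. The networks used with Mixup are large enough to memorize their data. Can mixing alone prevent overfitting, whatever the capacity of the model?

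**Our contributions.** Both answers are negative for two-example Mixup. Both become positive for the update $\tilde z\leftarrow\lambda z+(1-\lambda)\tilde z$, where $z$ is a random training example and $\tilde z$ is the previous mixed example.

- We bound the gap between the training and test Mixup losses uniformly over all measurable predictors (Theorem 3.3). The bound involves no norm, smoothness or parameter count of the model. We also locate the value of $\lambda$ at which uniform generalization breaks down, including the leading constant (Corollary 3.1).
- We determine how fast the mixing weights may decay if a small Mixup loss is to imply dimension-free robustness (Theorems 3.1 and 3.2).
- Combining the two, we bound the adversarial test error of a classifier built from any predictor by that predictor's exact Mixup training loss (Corollary 3.2).

**Outline of the paper.** Section 2 fixes the setting. Section 3 treats regularization, robustness and generalization in turn. Section 4 lists limitations and open questions. All proofs are in the Appendix.

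### 1.1 Related work

Second-order analyses of Mixup were given by Zhang et al. (2021), Carratino et al. (2022) and Lim et al. (2022). The generalization bounds of Shimada et al. (2019), Zhang et al. (2021) and Lim et al. (2022) go through the Rademacher complexity of a model class. Oh and Yun (2023) and Zou et al. (2023) prove benefits for specific models and data. Chidambaram et al. (2022) and Liu et al. (2023) show that fitting the Mixup loss too well can hurt. We know of no earlier generalization bound for a Mixup scheme that covers all measurable predictors.

Recycling the previous mixed input was proposed, in a cut-and-paste form, by Yang et al. (2022). Mixing at test time is due to Shimada et al. (2019) and Pang et al. (2020). The defense of Pang et al. was later circumvented by Tramèr et al. (2020). Our readout follows that idea and randomized smoothing (Cohen et al., 2019), with the data as the only noise. Our data model is close to that of Bubeck and Sellke (2021).

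The closest precedent for Theorem 3.3 is the convergence in total variation of an empirical measure after Gaussian noise is added (Goldfeld et al., 2020). This is an instance of soft covering (Wyner, 1975; Han and Verdú, 1993). In Mixup the noise is not Gaussian, and it is made of the same $n$ points that it has to hide. The mixed training distribution is then a self-similar measure. We borrow two devices from the study of such measures: splitting a series into arithmetic progressions (Erdős, 1940), and averaging a Sobolev norm over parameters (Solomyak, 1995; Peres and Schlag, 2000).

## 2 Preliminaries

**Notations.** An example is $z=(x,y)\in\mathbb R^d\times\{0,1\}$, with law $P$ and $\mathbb E|x|^2<\infty$. The training set $S$ consists of $n$ independent examples $Z_i=(X_i,Y_i)$, with empirical law $P_n$. A *predictor* is any Borel function $f:\mathbb R^d\to[0,1]$. The adversarial error of a classifier $g:\mathbb R^d\to\{0,1\}$ is
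$$\mathrm{Adv}_\varepsilon(g)=P\big(g(x+\delta)\ne y\text{ for some }|\delta|\le\varepsilon\big).$$

**Mixup.** A *scheme* is a sequence $w=(w_0,w_1,\dots)$ of nonnegative weights with sum one. It is deterministic unless we say otherwise, and $\|w\|^2=\sum_jw_j^2$. From independent examples $z_0,z_1,\dots$ with law $P$ we form $\tilde z=(\tilde x,\tilde y)=\sum_jw_jz_j$. The test Mixup loss is
$$L^{\rm mix}(f)=\mathbb E\,(f(\tilde x)-\tilde y)^2 .$$
The training Mixup loss $L_n^{\rm mix}(f)$ is the same expectation with the $z_j$ drawn from $P_n$.

Ordinary Mixup has $w=(\lambda,1-\lambda,0,\dots)$. *Recursive Mixup* with parameter $\lambda\in(0,1)$ is the stationary law of the update in the introduction:
$$w_j=\lambda\rho^j,\qquad\rho=1-\lambda .$$

**Data.** We work under the following condition.

**Assumption 2.1 ($\kappa$-regular data).** There is a latent variable $c$ that determines $y$, such that $\mathbb E\,\mathrm{Cov}(x\mid c)=I$ and, almost surely,
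$$\mathrm{Var}(\phi(x)\mid c)\le\kappa\,\mathbb E\big[|\nabla\phi(x)|^2\mid c\big]\quad\text{for all }\phi\in C^1(\mathbb R^d).$$

Mixing commutes with affine maps, so the first condition is a choice of coordinates. Distances are measured relative to the average covariance within a component. Linear test functions show that $\kappa\ge1$.

The components may be singular, infinite in number and placed anywhere. Gaussian mixtures with a common covariance have $\kappa=1$. Components that are $K$-Lipschitz images of a standard Gaussian allow $\kappa=K^2$. Translates of an isotropic log-concave law have $\kappa=O(1)$, by the Kannan–Lovász–Simonovits theorem (see Bizeul et al., 2026).

## 3 Main Results

We start with an exact description of the smoothing that mixing performs. The results on robustness and generalization both rest on it.

### 3.1 The regularization effect of Mixup

Let $\mathcal C$ be the set of bounded Borel functions $\phi(x,v)$ on $\mathbb R^d\times\mathbb R$ that are smooth in $x$, with each $x$-derivative bounded. We write $\partial_\theta$ for the derivative in $x$ along $\theta$.

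**Lemma 3.1.** *Let $P$ be $\kappa$-regular, let $v_1,v_2,\dots$ be positive and summable, and put $N=\sum_{j\ge1}v_jz_j$. Fix $0<\eta\le1/\kappa$ and suppose that*
$$J_\eta(v):=\eta^2\sum_{j\ge1}\frac{(1-2\eta+\kappa\eta^2)^{j-1}}{v_j^2}<\infty .$$
*Then there are centered random variables $H(\theta)$, linear in $\theta\in\mathbb R^d$, such that*
$$\mathbb E\,\partial_\theta\phi(N)=\mathbb E[\phi(N)H(\theta)]\quad(\phi\in\mathcal C),\qquad\mathbb EH(\theta)^2\le J_\eta(v)|\theta|^2 .$$
*For every bounded Borel $\phi$, the map $x\mapsto\mathbb E\phi((x,0)+N)$ is $\|\phi\|_\infty\sqrt{J_\eta(v)}$-Lipschitz. If $v_j=\rho^j$ and $\eta=1-\rho^2<1/\kappa$, then $J_\eta(v)=\sigma^{-2}$, where*
$$\sigma^2=\frac1{1-\rho^2}-\kappa .\tag{1}$$

For standard Gaussian data, $\sum_{j\ge1}\rho^jx_j$ is Gaussian with variance $1/(1-\rho^2)-1$, so (1) is exact. For general data, even without a density, the sum has Fisher information at most that of Gaussian noise of variance $\sigma^2$.

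**Comparison with related work.** The bounds we know for the Fisher information of sums under a Poincaré inequality either need the summands to have finite Fisher information (Johnson and Barron, 2004; Deng et al., 2026) or add Gaussian noise (Courtade et al., 2019). We use the Stein kernels of Courtade et al. one after another. Each summand absorbs part of a shift and passes the remainder to the next. The argument is in the spirit of Hairer and Mattingly (2006). The condition $\rho^2>1-1/\kappa$ has the form of the uncertainty threshold in stochastic control (Athans et al., 1977).

### 3.2 Mixup and Adversarial Robustness

The Mixup loss sees $f$ only on mixed inputs, so we query $f$ on mixed inputs at test time too. We insert the test point into a mixture with the neutral label $1/2$ and check whether the residual rises or falls.

Let $\psi_s$ denote clipping to $[-s,s]$. Let $(\tilde x^j,\tilde y^j)$ be the mixture in which $z_j$ is replaced by $(x,1/2)$. Define
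$$T(x)=\frac1{\|w\|^2}\sum_jw_j\Big(\mathbb E\psi_s\big(f(\tilde x^j)-\tilde y^j\big)-\mathbb E\psi_s\big(f(\tilde x)-\tilde y\big)\Big).\tag{2}$$
The *readout* of $f$ is $g_f=\mathbf 1\{T>0\}$. Drawing the examples in (2) from $P_n$ gives $\hat T$ and $\hat g_f$, which use only $f$ and the training set. Put $J(w)=\inf_\eta J_\eta(w_1,w_2,\dots)$, with $J(w)=\infty$ if some weight vanishes.

**Theorem 3.1.** *Let $P$ be $\kappa$-regular, let $w$ be nonincreasing, and let $s\ge w_0$. If $\varepsilon=0$ or $8\varepsilon s\sqrt{J(w)}\le1$, then every predictor satisfies*
$$\mathrm{Adv}_\varepsilon(g_f)\le\Big(\frac{64}{\|w\|^2}+\frac{16}{s^2}\Big)L^{\rm mix}(f).$$
*In particular, for recursive Mixup with $\rho^2>1-1/\kappa$, $0<\varepsilon\le\sigma/8$ and $s=\lambda\sigma/(8\varepsilon)$,*
$$\mathrm{Adv}_\varepsilon(g_f)\le64(1+16\varepsilon^2)\,\frac{L^{\rm mix}(f)}{\lambda^2\sigma^2}.\tag{3}$$
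*The same bounds hold for $\mathbf 1\{T'>0\}$ whenever $\|T'-T\|_\infty\le1/8$.*

**Remark 3.1.** If $\kappa\lambda\le1/4$, then $\lambda^2\sigma^2\asymp\lambda$. For balanced classes this is the order of $\mathrm{Var}(\tilde y)$, so (3) measures the unexplained fraction of label variance. For the classes $\mathcal N(\pm Re_1,I)$, a clipped linear predictor has loss at most $\lambda/(4R^2)$, and (3) gives error $O((1+\varepsilon^2)/R^2)$. No classifier has error below $1/2$ at radius $R$. The certified radius therefore has the optimal order once $\sigma\ge R\gg1$.

We now allow random weights, independent of the data. A scheme has *decay rate* $\chi\in[0,\infty]$ if $j^{-1}\log w_j\to-\chi$ almost surely, where $\chi$ is a constant.

**Theorem 3.2 (robustness threshold).** *Let $\kappa>1$ and $\chi_*=\frac12\log\frac\kappa{\kappa-1}$. Consider a scheme with decay rate $\chi$.*

1. *Suppose $\chi<\chi_*$. There are $\varepsilon,C>0$, depending only on $\kappa$ and the law of $w$, with the following property. In every dimension and for all $\kappa$-regular data, every predictor $f$ has a readout $g$ with $\mathrm{Adv}_\varepsilon(g)\le CL^{\rm mix}(f)$.*
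2. *Suppose $\chi>\chi_*$, and fix $R\ge0$. There are $\kappa$-regular distributions in dimension $d\to\infty$, ReLU networks $f_d$ with $L^{\rm mix}(f_d)\to0$, and radii $\varepsilon_d\to0$, such that every classifier $g$ satisfies*
$$\mathrm{Adv}_{\varepsilon_d}(g)\ge1-e^{2R^2}\sqrt{\mathrm{Adv}_0(g)} .$$
*On the same data, a linear classifier has $\mathrm{Adv}_\varepsilon=\Phi(\varepsilon-R)$ for all $\varepsilon$, where $\Phi$ is the normal distribution function.*

With $R=0$, part 2 forces $\mathrm{Adv}_{\varepsilon_d}(g)\ge1/3$ for every $g$, so no other readout can move the threshold. With $R$ large and $w$ fixed, an accurate robust classifier exists, yet the readouts of predictors with vanishing Mixup loss have adversarial error tending to one. This follows from Theorem 3.1 at $\varepsilon=0$.

Any scheme that mixes finitely many examples has $\chi=\infty$. Recursive Mixup has $\chi=\log(1/\rho)$. If $\lambda$ is redrawn at each step from a Beta distribution, the law of large numbers gives $\chi=\mathbb E\log\frac1{1-\lambda}$.

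### 3.3 Mixup and Generalization

Here we also assume that the data have a small amount of continuous variation.

**Assumption 3.1.** For some $h\in(0,1]$, we have $x=x^\circ+hG$, where $G\sim\mathcal N(0,I)$ is independent of $(x^\circ,y)$.

Only $\log(1/h)$ enters the bound, so $h$ may be exponentially small in $d$. The training set stays fixed, and no noise is added during training. Define
$$\beta(\gamma)=\begin{cases}1/2-\gamma,&0<\gamma\le1/4,\\(1-\sqrt\gamma)^2,&1/4\le\gamma<1.\end{cases}$$

**Theorem 3.3 (generalization for all predictors).** *For each $\alpha\in(0,1)$ there are constants $c_\alpha\in(0,1/8]$ and $C_\alpha$ for which the following holds. Let $P$ satisfy Assumptions 2.1 and 3.1, and let $D^2\ge\mathbb E|x|^2$. Consider recursive Mixup with $n\ge3$ and*
$$\gamma:=\frac{\lambda D^2}{\log n}<1,\qquad\kappa\lambda\log^2n\le c_\alpha .$$
*Then, with the supremum over all Borel $f:\mathbb R^d\to[0,1]$,*
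$$\mathbb E_S\sup_f\big|L_n^{\rm mix}(f)-L^{\rm mix}(f)\big|\le\Gamma:=C_\alpha\,\frac d\lambda\,\log\Big(\frac{nD}{\lambda h}\Big)\Big(n^{-\beta(\gamma)+\alpha}+P(|x|>D)\Big).$$

For example, take $D^2=O(d)$ and $\lambda=1/d$. Apart from the tail term and the logarithm, the gap is $O(d^2n^{-1/2+\alpha})$. The next result shows what happens when too few examples are mixed.

**Theorem 3.4.** *Under Assumption 3.1, consider recursive Mixup with $\lambda d\ge\log n$, or any random scheme that mixes at most $d$ examples. For every training set and any two predictors $f_1,f_2$, there is a predictor $f$ with*
$$L_n^{\rm mix}(f)=L_n^{\rm mix}(f_1),\qquad L^{\rm mix}(f)=L^{\rm mix}(f_2).$$
*In particular, $\sup_f|L_n^{\rm mix}(f)-L^{\rm mix}(f)|\ge1/8$.*

The two theorems meet when $|x|^2$ is close to $d$.

**Corollary 3.1 (generalization threshold).** *Let $d\to\infty$ under Assumptions 2.1 and 3.1. Suppose that $\kappa=O(1)$, that $\log(1/h)\le d^{O(1)}$, and that $\mathbb E[|x|^2\mid c]\le(1+o(1))d$ uniformly in $c$. Let $\log d\ll\log n\ll d^{1/3}$ and $\lambda=\gamma_0(\log n)/d$, with $\gamma_0>0$ fixed. If $\gamma_0<1$, the expected uniform gap tends to zero faster than any power of $d$. If $\gamma_0\ge1$, the uniform gap is always at least $1/8$.*

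The threshold has a simple interpretation. We have $\tilde x=\lambda x_0+\rho\tilde x'$, where $\tilde x'$ is a copy of $\tilde x$ independent of $x_0$. Subtracting differential entropies shows that $\tilde x$ carries exactly $d\log(1/\rho)\approx\lambda d$ nats about $x_0$. Identifying one of $n$ training points takes $\log n$ nats.

We can now pass from the training loss to the adversarial test error.

**Corollary 3.2 (robust generalization).** *Under the hypotheses of Theorem 3.3, the following holds with probability at least $1-\delta$. For all predictors $f$ and all $0<\varepsilon\le1/(16\sqrt\lambda)$, the empirical readout with $s=\lambda\sigma/(8\varepsilon)$ satisfies*
$$\mathrm{Adv}_\varepsilon(\hat g_f)\le\frac{C(1+\varepsilon^2)}\lambda\Big(L_n^{\rm mix}(f)+\frac\Gamma\delta\Big),$$
*where $C$ is an absolute constant.*

By Pinsker's inequality, $L_n^{\rm mix}(f)$ may be replaced here by the Mixup cross-entropy of $f$ minus the mean binary entropy of the mixed labels.

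**Non-linear cases.** Mixing this strongly does not reduce learning to linear regression, as the following example shows.

**Proposition 3.1.** *For even $d\to\infty$, there are Gaussian mixtures on which every linear classifier has error at least $1/4$, and on which the following holds with $n=d^{14}$ and a suitable $\lambda$. With probability tending to one, every minimizer $\hat f$ of $L_n^{\rm mix}$ over all measurable predictors satisfies $\mathrm{Adv}_1(\hat g_{\hat f})=O(1/\sqrt{\log d})$.*

## 4 Conclusion and Future Work

The decay rate of the mixing weights decides what the Mixup loss can guarantee without restrictions on the model. Dimension-free robustness has its threshold at $\frac12\log\frac\kappa{\kappa-1}$. In the regime of Corollary 3.1, generalization over all predictors has its threshold at $(\log n)/d$. Two-example Mixup fails both criteria, so guarantees for it need further information about the model or the data.

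Our classification guarantees concern binary labels and the readout (2), rather than the network evaluated at a clean input. They do not say that a small Mixup loss is always attainable, or that gradient descent finds it. We have not optimized the powers of $d$, and the critical case $\chi=\chi_*$ remains open. It would also be useful to replace $d$ by an effective dimension when the covariance spectrum decays quickly.

# Appendix

Appendix A proves the lemma, theorems and corollaries. Appendix B proves Proposition 3.1.

## A Technical Proofs

### A.1 Proof of Lemma 3.1

**A Stein kernel.** We adapt the construction of Courtade et al. (2019) to mixtures. Put $\xi=x-\mathbb E[x\mid c]$, so that $\mathbb E\xi\xi^\top=I$. Let $\phi(x,c)$ be bounded, measurable and $C^1$ in $x$, with bounded gradient. By Cauchy–Schwarz and Assumption 2.1,
$$|\mathbb E\langle\xi,\theta\rangle\phi|=\big|\mathbb E\langle\xi,\theta\rangle(\phi-\mathbb E[\phi\mid c])\big|\le\sqrt\kappa\,|\theta|\,\|\nabla\phi\|_2 .$$
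Apply the Riesz theorem on the $L^2$-closure of these gradients. The representing vector is linear in $\theta$, so we obtain a random matrix $\tau=\tau(x,c)$ with
$$\mathbb E\langle\xi,\theta\rangle\phi=\mathbb E\langle\tau\theta,\nabla\phi\rangle,\qquad\mathbb E|\tau\theta|^2\le\kappa|\theta|^2,\qquad\mathbb E\tau=I.\tag{4}$$
The last identity follows by taking $\phi=K\tanh(\langle x,\theta'\rangle/K)$ and letting $K\to\infty$.

We will also need
$$\mathbb E\langle\xi,\theta\rangle^4\le5\kappa|\theta|^4.\tag{5}$$
To see this, let $|\theta|=1$ and $V=\mathbb E[\langle\xi,\theta\rangle^2\mid c]$. The Poincaré inequality gives $V\le\kappa$ and $\mathrm{Var}(\langle\xi,\theta\rangle^2\mid c)\le4\kappa V$. The conditional fourth moment is thus at most $5\kappa V$, and $\mathbb EV=1$.

**Absorbing a shift.** Let $(\xi_j,\tau_j)$ be the copy of $(\xi,\tau)$ attached to $z_j$. Define
$$r_0=\theta,\qquad r_j=r_{j-1}-\eta\tau_jr_{j-1},\qquad a=1-2\eta+\kappa\eta^2\in[0,1).$$
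The vector $r_{j-1}$ depends only on the first $j-1$ examples and their latent variables. Hence (4) gives
$$\mathbb Er_j=(1-\eta)^j\theta,\qquad\mathbb E|r_j|^2\le a^j|\theta|^2.\tag{6}$$
Let $\phi\in\mathcal C$. Condition on all examples and latent variables except the $j$-th. Since $y_j$ is a function of $c_j$, (4) applies and yields
$$\mathbb E\langle r_{j-1}-r_j,\nabla\phi(N)\rangle=\frac\eta{v_j}\,\mathbb E\big[\langle\xi_j,r_{j-1}\rangle\phi(N)\big].$$
Sum over $j$. By (6), the left side telescopes to $\mathbb E\partial_\theta\phi(N)$. The right side sums to $\mathbb E[\phi(N)H(\theta)]$, where
$$H(\theta)=\sum_{j\ge1}\frac\eta{v_j}\langle\xi_j,r_{j-1}\rangle.\tag{7}$$
These terms are martingale differences with variances $\eta^2v_j^{-2}\mathbb E|r_{j-1}|^2$. So the series converges in $L^2$, and $\mathbb EH(\theta)^2\le J_\eta(v)|\theta|^2$.

Integrating along a segment proves the Lipschitz bound for $\phi\in C_c^\infty(\mathbb R^{d+1})$. Such functions determine the total variation norm, so the bound extends to bounded Borel $\phi$. Finally, if $v_j=\rho^j$ and $\rho^2=1-\eta$, then $J_\eta(v)=\eta^2/(\rho^2-a)=\eta/(1-\kappa\eta)$. ∎

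### A.2 Proofs related to adversarial robustness

#### A.2.1 Proof of Theorem 3.1

Put $L=L^{\rm mix}(f)$ and $Q=f(\tilde x)-\tilde y$, so that $\mathbb EQ^2=L$. Suppose $z_j=z=(x,y)$. Replacing its label by $1/2$ changes the residual to $Q+w_j(y-1/2)$. Since $\psi_s$ is nondecreasing and $w_j\le s$,
$$(2y-1)\big(\psi_s(Q+w_j(y-\tfrac12))-\psi_s(Q)\big)\ge\frac{w_j}2\,\mathbf 1\{|Q|\le s/2\}.$$
It follows that $(2y-1)T(x)\ge\frac12(1-A(z))-|B(z)|$, where
$$A(z)=\frac{\sum_jw_j^2\,\mathbb P(|Q|>s/2\mid z_j=z)}{\|w\|^2},\qquad B(z)=\frac{\sum_jw_jb_j(z)}{\|w\|^2},$$
and $b_j(z)=\mathbb E[\psi_s(Q)\mid z_j=z]-\mathbb E\psi_s(Q)$.

Markov's inequality gives $\mathbb EA\le4L/s^2$. The variables $b_j(z_j)$ are projections of $\psi_s(Q)$ onto mutually orthogonal subspaces, so $\sum_j\mathbb Eb_j^2\le L$. By Cauchy–Schwarz, $\mathbb EB^2\le L/\|w\|^2$. Outside an event of probability at most $16L/s^2+64L/\|w\|^2$, we therefore have $A\le1/4$ and $|B|<1/8$. There,
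$$(2y-1)T(x)>1/4.\tag{8}$$

The weights left after deleting $w_j$ dominate $(w_1,w_2,\dots)$ term by term. By Lemma 3.1, the first expectation in (2) is $w_js\sqrt{J(w)}$-Lipschitz in $x$. Hence $T$ is $s\sqrt{J(w)}$-Lipschitz. An attack of size $\varepsilon$ lowers the margin in (8) by at most $1/8$. Passing to $T'$ lowers it by at most another $1/8$. This proves the general bound.

For recursive Mixup, $J(w)\le(\lambda\sigma)^{-2}$ and $\|w\|^2=\lambda^2(\sigma^2+\kappa)$. Also $s\ge\lambda$ exactly when $\varepsilon\le\sigma/8$. This gives (3). ∎

#### A.2.2 Proof of Theorem 3.2

Put $q=1-1/\kappa=e^{-2\chi_*}$.

**Part 1.** Choose $\chi<\chi'<\chi_*$. Almost surely there is $j_0$ such that $w_j\ge e^{-\chi'j}$ for $j\ge j_0$. The nonincreasing rearrangement $w^*$ has the same Mixup loss as $w$, and $w_j^*\ge e^{-\chi'(j+j_0)}$. Taking $\eta=1/\kappa$ gives
$$J(w^*)\le\kappa^{-2}\sum_{j\ge1}q^{j-1}e^{2\chi'(j+j_0)}<\infty .$$
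Choose $K$ so that the event $\{J(w^*)\le K,\ \|w\|^{-2}\le K\}$ has probability at least $1/2$. For some $w$ in this event, the loss of $f$ given $w$ is at most $2L^{\rm mix}(f)$. Apply Theorem 3.1 to its rearrangement, with $s=1$ and $\varepsilon=1/(8\sqrt K)$.

**Part 2.** The construction uses one robust and many fragile coordinates, as in Tsipras et al. (2019). The mixed noise is rough enough to reveal very small translations, a phenomenon studied by Shepp (1965).

Choose a finite $\chi'\in(\chi_*,\chi)$, and define $b>0$ by $\chi'/(2\chi_*)=1/2+2b$. Let $m=d-1$ and $\mu=m^{-1/2-b}$. Take $y$ uniform, $B_i\sim\mathrm{Bernoulli}(1/\kappa)$ and $G_i\sim\mathcal N(0,1)$, all independent. Set
$$x^{(0)}=R(2y-1)+G_0,\qquad x^{(i)}=\mu y+\sqrt\kappa\,B_i(\log m+G_i)\quad(1\le i\le m).$$
Given $c=(y,B)$, the input is Gaussian with covariance at most $\kappa I$, and the average covariance is $I$. So the data are $\kappa$-regular.

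*The Mixup loss is small.* Let $B_{ji}$ be the masks of the $j$-th example, and put $A_i=\sum_jw_jB_{ji}$. Given the weights, masks and labels, $\tilde x^{(i)}-\mu\tilde y$ is Gaussian. Its mean is $\sqrt\kappa A_i\log m$, and its standard deviation is at most $\sqrt\kappa A_i$. With probability at least $1-2me^{-(\log m)^2/2}$,
$$0\le\tilde x^{(i)}-\mu\tilde y\le2\sqrt\kappa A_i\log m\qquad(1\le i\le m).$$

Let $\ell=\lfloor\log(m/\log m)/(2\chi_*)\rfloor$, so that $q^\ell\ge(\log m)/m$. With probability at least $1-1/m$, some coordinate $i$ has $B_{ji}=0$ for all $j<\ell$. Since $\chi'<\chi$, with probability tending to one,
$$\min_iA_i\le\sum_{j\ge\ell}w_j\le e^{-\chi'\ell}=m^{-1/2-2b+o(1)} .$$
Let $f_d(x)$ be $\mu^{-1}\min_{i\ge1}x^{(i)}$, clipped to $[0,1]$. This is a ReLU network. With probability tending to one, $|f_d(\tilde x)-\tilde y|\le m^{-b+o(1)}$. Hence $L^{\rm mix}(f_d)\to0$.

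*Accurate classifiers are fragile.* The attack $\delta=\mu(1-2y)(0,1,\dots,1)$ has norm $\varepsilon_d=m^{-b}$. Given $y$, the law of $x+\delta$ has density $\exp(2R(2y-1)x^{(0)})$ with respect to the clean law of class $1-y$. This density has second moment $e^{4R^2}$. By Cauchy–Schwarz,
$$P(g(x+\delta)=y)\le e^{2R^2}\sqrt{\mathrm{Adv}_0(g)} .$$
Finally, $\mathbf 1\{x^{(0)}>0\}$ has adversarial error $\Phi(\varepsilon-R)$. ∎

### A.3 Proofs related to generalization

We replace the training examples in a mixture by fresh ones, one position at a time. Lemma A.1 bounds the cost of one replacement. A mixture has infinitely many positions, and Lemma A.2 lets us stop after polynomially many.

In A.3.1–A.3.3 we assume the hypotheses of Theorem 3.3. In particular, $\lambda\le1/8$, $\rho^{-2}\le4/3$ and $d\le D^2$. Write $\pi_D=P(|x|>D)$. Each supremum below is bounded by an explicit measurable quantity.

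#### A.3.1 Replacing one example

**Lemma A.1.** *Let $N=\sum_{j\ge1}v_jz_j$ be independent of $S$, where the $v_j\ge\rho^{j+1}$ are summable. For $\phi\in\mathcal C$, put $\bar\phi(z)=\mathbb E\phi(z+N)$. If $c_\alpha$ is small enough, then*
$$\mathbb E_S\sup_{\phi\in\mathcal C,\ |\phi|\le1}|(P_n-P)\bar\phi|\le C'_\alpha\,n^{-\beta(\gamma)+\alpha}+2\pi_D .$$

*Proof.* We construct a signed substitute for the likelihood ratio of a shift of $N$. Set
$$M=\lceil A\log n\rceil,\qquad b=\lceil3\log n\rceil,\qquad u=\frac{4\lambda D^2}M\le\frac4A,\qquad\zeta=\sqrt u+\kappa M\lambda .$$
Choose $A$ large and then $c_\alpha$ small, both depending only on $\alpha$, so that
$$u\le e^{-2},\qquad\kappa bM\lambda\le1/8,\qquad4C_0\zeta\le\alpha .$$
Here $C_0$ is the absolute constant in (12). Fix $x$ with $|x|\le D$, and put $\theta=x/M$. Split the indices $j\ge1$ into their $M$ residue classes modulo $M$. Each class will absorb one shift by $\theta$.

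**Step 1: one class.** Fix a class, and let $N'$ be its contribution to $N$. For $1\le l\le b$, split the class into $l$ progressions of step $lM$. The $i$-th weight of each progression is at least $\rho(\rho^{lM})^i$.

Apply Lemma 3.1 to each progression with $\eta_l=1-\rho^{2lM}\le2lM\lambda$. Since $\kappa\eta_l\le1/4$, each resulting variable $H(\theta)$ has second moment at most
$$\frac{\rho^{-2}\eta_l|\theta|^2}{1-\kappa\eta_l}\le2\eta_l|\theta|^2\le lu.\tag{9}$$
Let $H_l$ be the product of these $l$ independent centered variables. Applying the lemma to one progression at a time gives, for all $\phi\in\mathcal C$,
$$\mathbb E\partial_\theta^l\phi(N')=\mathbb E[\phi(N')H_l],\qquad\|H_l\|_2\le(lu)^{l/2}\le l!\,u^{l/2}.$$
Put $U=1+\sum_{l=1}^{b-1}H_l/l!$. Use Taylor's formula with integral remainder, and apply the identity of order $b$ to the translates of $\phi$ in the remainder. This gives
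$$\big|\mathbb E\phi((\theta,0)+N')-\mathbb E[\phi(N')U]\big|\le u^{b/2}\|\phi\|_\infty\le n^{-3}\|\phi\|_\infty.\tag{10}$$

**Step 2: moments of $U$.** In this step $C$ denotes absolute constants. Write $\eta=\eta_1$, and let $v'_i\ge\rho(1-\eta)^{i/2}$ be the weights of the class. In formula (7) for $H_1$, replace each $r_{i-1}$ by its mean. The result is a sum of independent variables,
$$H^\circ=\sum_it_i\langle\xi_i,\theta\rangle,\qquad t_i=\eta(1-\eta)^{i-1}/v_i' .$$
By (6) and the orthogonality of martingale differences,
$$\mathbb E(H_1-H^\circ)^2\le\rho^{-2}|\theta|^2\Big(\frac\eta{1-\kappa\eta}-\frac\eta{1-\eta}\Big)\le\kappa\eta u .$$
We have $t_i^2\le2\eta^2$, $\sum_it_i^2|\theta|^2\le u$ and $\eta|\theta|^2\le u/2$. Hence (5) gives
$$\mathbb E(H^\circ)^4\le3u^2+5\kappa\eta u^2\le5u^2 .$$

Put $V=U-1$, which is centered. Then $\|V-H_1\|_2\le\sum_{l\ge2}u^{l/2}\le2u$. The leftmost expression in (9) shows that $\mathbb EH_1^2\le(u/2)(1+C\kappa M\lambda)$. We also have the pointwise bound $\min(V^2,|V|^3)\le8|H^\circ|^3+4(V-H^\circ)^2$. Together these give
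$$\mathbb EV^2\le u/2+Cu\zeta,\qquad\mathbb E\min(V^2,|V|^3)\le Cu\zeta.\tag{11}$$

For $p\in[1,2]$ and real $v$,
$$|1+v|^p\le1+pv+\tfrac12p(p-1)v^2+C\min(v^2,|v|^3).$$
This follows from Taylor's formula when $|v|\le1/2$, and from $|1+v|^p\le(1+|v|)^2$ otherwise. By (11),
$$\mathbb E|U|^p\le\exp\big(p(p-1)u/4+C_0u\zeta\big).\tag{12}$$

**Step 3: all classes.** Let $U_1,\dots,U_M$ be the independent variables obtained from the $M$ classes. Put $K_x=U_1\cdots U_M$, which is a random polynomial in $x$. Since $Mu=4\gamma\log n$, (12) gives
$$\|K_x\|_p\le n^{(p-1)\gamma+\alpha},\qquad\mathbb E|U_1\cdots U_m|\le n\quad(m\le M).\tag{13}$$
For $|\phi|\le1$, define
$$Q_m=\mathbb E\big[\phi\big(((M-m)\theta,y)+N\big)U_1\cdots U_m\big].$$
Conditioning on everything outside class $m$ and using (10) and (13), we get $|Q_{m-1}-Q_m|\le n^{-2}$. Therefore
$$\big|\bar\phi(x,y)-\mathbb E[\phi((0,y)+N)K_x]\big|\le M/n^2\qquad(|x|\le D).$$

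**Step 4: averaging over the sample.** For $y'\in\{0,1\}$, put $k_{y'}(x,y)=\mathbf 1\{y=y',\,|x|\le D\}K_x$. Let $\mathbb E'$ denote expectation over the examples and latent variables that form $N$. The last display gives
$$|(P_n-P)\bar\phi|\le\sum_{y'}\mathbb E'|(P_n-P)k_{y'}|+\frac{2M}{n^2}+(P_n+P)(|x|>D).$$
The right side does not depend on $\phi$.

For a fixed function $k$ and $p\in[1,2]$, symmetrization and the inequality $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$ give
$$\mathbb E_S|(P_n-P)k|\le\frac2n\,\mathbb E_S\Big(\sum_ik(Z_i)^2\Big)^{1/2}\le2n^{1/p-1}\|k\|_{L^p(P)} .$$
By Jensen's inequality and (13), the sum over $y'$ has expectation at most $4n^{1/p-1+(p-1)\gamma+\alpha}$. The choice $p=\min(2,\gamma^{-1/2})$ makes the exponent equal to $-\beta(\gamma)+\alpha$. ∎

#### A.3.2 Two random mixtures are rarely close

Call a sequence $w$ *admissible* if $\lambda\rho^{j+1}\le w_j\le\lambda\rho^j$ for all $j\ge0$. Its sum may be less than one. The recursive weights are admissible, and they remain so after any one term is deleted.

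Let $I_0,I_1,\dots$ be independent and uniform on $\{1,\dots,n\}$. The vector $W=\sum_jw_je_{I_j}\in\mathbb R^n$ records the total weight of each training example.

**Lemma A.2.** *Let $w$ be admissible, and let $W'$ be an independent copy of $W$. If $\lambda n\ge12\rho^{-(d+2)}$, then*
$$\mathbb E|W-W'|^{-(d+2)}\le2(6/\lambda)^{d+2}.$$

*Proof.* Condition on $W'$, and put $\delta_\ell=\lambda\rho^\ell/3$. The set
$$\mathcal A_j=\Big\{i:\ \Big(W'-\sum_{j'<j}w_{j'}e_{I_{j'}}\Big)_i\ge2w_j/3\Big\}$$
is determined by $I_0,\dots,I_{j-1}$.

Suppose $|W-W'|\le\delta_\ell$ and $j<\ell$. Then $\delta_\ell\le w_j/3$. So the vector defining $\mathcal A_j$ is within $w_j/3$, in each coordinate, of $\sum_{j'\ge j}w_{j'}e_{I_{j'}}$. The latter vector is nonnegative, has total mass at most $\rho^j$, and has mass at least $w_j$ at $I_j$. Consequently
$$I_j\in\mathcal A_j,\qquad|\mathcal A_j|\le3\rho^j/w_j\le6/\lambda .$$
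Given the earlier indices, this has probability at most $6/(\lambda n)$. Thus $\mathbb P(|W-W'|\le\delta_\ell)\le(6/(\lambda n))^\ell$, and
$$\mathbb E|W-W'|^{-(d+2)}\le\sum_{\ell\ge0}\delta_{\ell+1}^{-(d+2)}\Big(\frac6{\lambda n}\Big)^\ell\le2\Big(\frac3{\lambda\rho}\Big)^{d+2}.\qquad∎$$

#### A.3.3 Proof of Theorem 3.3

Let $\mathcal F$ be the set of Borel functions $F:\mathbb R^d\times\mathbb R\to[-1,1]$ that are $1$-Lipschitz in the last variable. No regularity in the first variable is required. For admissible $w$, put
$$\hat z=(\hat x,\hat y)=\sum_jw_jZ_{I_j},\qquad\Delta(w)=\sup_{F\in\mathcal F}\big|\mathbb E_IF(\hat z)-\mathbb EF(\tilde z)\big| .$$
We prove that every admissible $w$ satisfies
$$\mathbb E_S\,\Delta(w)\le\Gamma/2.\tag{14}$$
The theorem follows by taking $F(x,v)=\frac12(f(x)-v)^2$, with $v$ first clipped to $[0,1]$.

If $\lambda<48n^{\gamma-1}$, then $n^{-\beta(\gamma)}/\lambda\ge1/48$, because $\beta(\gamma)\le1-\gamma$. In that case (14) is trivial for large $C_\alpha$. So assume $\lambda\ge48n^{\gamma-1}$. Since $\lambda d\le\gamma\log n$ and $\lambda\log n\le1/8$,
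$$\rho^{-(d+2)}\le2e^{\lambda d(1+2\lambda)}\le4n^\gamma .$$
Hence Lemma A.2 applies. Set
$$\Lambda=\frac{nD}{\lambda h}\ge24,\qquad t=\Lambda^{-(d+5)},\qquad k=\Big\lceil\frac{(d+7)\log\Lambda}\lambda\Big\rceil .$$
Let $F_t(x,v)=\mathbb EF(x+tG,v)$, with $G$ a standard Gaussian vector.

**Step 1: smoothing at scale $t$ changes little.** For $b=0,\dots,n$, let $\nu_b$ be the law of $\hat x$ given $S$, restricted to the event $\lfloor n\hat y\rfloor=b$. Put $\mu_b=\nu_b-\nu_b*\mathcal N(0,t^2I)$. Rounding the label gives
$$|\mathbb E_IF(\hat z)-\mathbb E_IF_t(\hat z)|\le\frac2n+\sum_b|\mu_b|(\mathbb R^d).\tag{15}$$

We have $\hat x=\sum_iW_iX_i$, while $\hat y$ is independent of the Gaussian parts of the $X_i$. Write $|\hat\nu_b(\omega)|^2$, the squared modulus of the Fourier transform, as an expectation over two independent index sequences. Integrating out the Gaussian parts and summing over $b$ gives
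$$\mathbb E_S\sum_b|\hat\nu_b(\omega)|^2\le\mathbb E\exp\big(-h^2|\omega|^2|W-W'|^2/2\big).$$
Now use Plancherel's theorem, the bound $1-e^{-t^2|\omega|^2/2}\le t|\omega|$, and Lemma A.2. They show that each $\mu_b$ almost surely has an $L^2$ density, and that
$$\mathbb E_S\sum_b\|\mu_b\|_2^2\le t^2d\,h^{-(d+2)}\,\mathbb E|W-W'|^{-(d+2)}\le2t^2d\Big(\frac6{\lambda h}\Big)^{d+2}.$$

By Cauchy–Schwarz, the expected mass of $\sum_b|\mu_b|$ inside the cube $[-nD,nD]^d$ is at most
$$\Big[(n+1)(2nD)^d\cdot2t^2d\Big(\frac6{\lambda h}\Big)^{d+2}\Big]^{1/2}\le t\Lambda^{d+4}\le\frac1n .$$
By Markov's inequality, the expected mass outside the cube is at most $(2D+t\sqrt d)/(nD)\le3/n$. The right side of (15) therefore has expectation at most $6/n$.

The population mixture contains an independent Gaussian term of standard deviation $w_0h\ge\lambda h/2$. Hence, for every $F\in\mathcal F$,
$$|\mathbb EF(\tilde z)-\mathbb EF_t(\tilde z)|\le2t\sqrt d/(\lambda h)\le1/n .$$

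**Step 2: positions beyond $k$ do not matter.** Define
$$z^{[i]}=\sum_{j<i}w_jZ_{I_j}+\sum_{j\ge i}w_jz_j ,$$
where the $z_j$ are fresh examples. Thus $z^{[0]}=\tilde z$. The function $F_t$ is $(1/t)$-Lipschitz in $x$ and $1$-Lipschitz in $v$. Since $\sum_{j\ge k}w_j\le\rho^k$,
$$\mathbb E\sup_F|F_t(\hat z)-F_t(z^{[k]})|\le\rho^k(2D/t+1)\le1/n .$$

**Step 3: replacing the first $k$ positions.** Fix $i<k$, and put
$$N=\sum_{j\ge1}\frac{w_{i+j}}{w_i}\,z_{i+j},\qquad\phi(z)=\mathbb E_IF_t\Big(\sum_{j<i}w_jZ_{I_j}+w_iz\Big).$$
Then $w_{i+j}/w_i\ge\rho^{j+1}$, $\phi\in\mathcal C$ and $|\phi|\le1$. Given $S$, the positions are independent, so
$$\mathbb E\big[F_t(z^{[i+1]})-F_t(z^{[i]})\mid S\big]=(P_n-P)\bar\phi .$$
The function $\phi$ depends on $S$. This is allowed because Lemma A.1 is uniform in $\phi$.

Adding the three steps gives
$$\mathbb E_S\Delta(w)\le\frac8n+k\big(C'_\alpha n^{-\beta(\gamma)+\alpha}+2\pi_D\big).$$
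Since $k\le9d\log\Lambda/\lambda$, this proves (14). ∎

#### A.3.4 Proof of Theorem 3.4

Consider recursive Mixup. All mixed training inputs lie in the compact set
$$A_S=\Big\{\sum_jw_jX_{i_j}:\ i_j\in\{1,\dots,n\}\Big\}.$$
For every $\ell$, this set is covered by $n^\ell$ balls of radius $\rho^\ell\max_i|X_i|$. Since $n\rho^d<ne^{-\lambda d}\le1$, it is Lebesgue-null. For a scheme that mixes at most $d$ examples, let $A_S$ be the union of the convex hulls of at most $d$ training inputs. This set is also null.

By Assumption 3.1, the population mixture has a density. So we may take $f=f_1$ on $A_S$ and $f=f_2$ elsewhere. As $f_1$ ranges over constants in $[0,1]$, the value $L_n^{\rm mix}(f_1)$ ranges over an interval of length at least $1/4$. Some value in that interval is at distance at least $1/8$ from $L^{\rm mix}(f_2)$. ∎

#### A.3.5 Proofs of Corollaries 3.1 and 3.2

**Corollary 3.1.** Under a Poincaré inequality with constant $\kappa$, a $1$-Lipschitz function exceeds its mean by $r$ with probability at most $3e^{-r/\sqrt\kappa}$ (Bobkov and Ledoux, 1997). Apply this to $|x|$ within each component, and take
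$$D=\operatorname*{ess\,sup}_c\,\mathbb E[|x|^2\mid c]^{1/2}+d^{1/4}.$$
Then $D^2=(1+o(1))d$ and $\pi_D\le3e^{-d^{1/4}/\sqrt\kappa}$. Also $\gamma\to\gamma_0$ and $\kappa\lambda\log^2n\to0$.

If $\gamma_0<1$, apply Theorem 3.3 with $\alpha=\beta(\gamma_0)/2$. The prefactor in $\Gamma$ is polynomial in $d$, and the last factor decays faster than any power of $d$. If $\gamma_0\ge1$, apply Theorem 3.4. ∎

**Corollary 3.2.** Let $w^{(j)}$ be the recursive weights with the $j$-th term deleted, and put
$$\mathcal D=\Delta(w)+\sum_jw_j\Delta(w^{(j)}).$$
By (14), $\mathbb E\mathcal D\le\Gamma$. So $\mathcal D\le\Gamma/\delta$ with probability at least $1-\delta$.

The residuals in (2) lie in $[-1,1]$, so $\psi_s$ may be replaced there by $\psi_{\min(s,1)}$. For all $f$, $x$, $s$ and $j$, the function
$$(x',v)\mapsto\psi_{\min(s,1)}\big(f(x'+w_jx)-v-w_j/2\big)$$
belongs to $\mathcal F$. So does $(x',v)\mapsto\psi_{\min(s,1)}(f(x')-v)$. Since $\|w\|^2\ge\lambda/2$, we obtain, simultaneously for all $f$ and $s$,
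$$\|\hat T-T\|_\infty\le2\mathcal D/\lambda,\qquad L^{\rm mix}(f)\le L_n^{\rm mix}(f)+2\mathcal D .$$

Since $\kappa\lambda\le1/8$, we have $\sigma^2\ge1/(4\lambda)$, and so $\varepsilon\le\sigma/8$. If $\mathcal D\le\lambda/16$, apply (3) with $T'=\hat T$. Otherwise $\Gamma/\delta>\lambda/16$, and the claimed bound exceeds one for $C\ge16$. ∎

## B A Non-linear Example: Proof of Proposition 3.1

Let $s_i=1$ for $i\le d/2$ and $s_i=-1$ otherwise. Draw a uniform index $i\in\{1,\dots,d\}$, a uniform sign $\omega$ and $G\sim\mathcal N(0,I)$, independently. Set
$$x=R\omega e_i+G,\qquad y=\frac{1+s_i}2,\qquad R^2=d\sqrt{\log d}.$$
Here $\kappa=h=1$. Both classes are symmetric about the origin, so every linear classifier errs on at least half of one class.

Take $n=d^{14}$, $D=2R$ and $\lambda=(\log n)/(16R^2)$, so that $\gamma=1/4$. For large $d$, the hypotheses of Theorem 3.3 hold and $\pi_D\le e^{-d}$. With $\alpha=1/100$ we get $\Gamma/\lambda=O(d^{-1/3})$.

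Let $f_0(x)$ be $\frac12+\frac1{2R}\sum_is_i|x^{(i)}|$, clipped to $[0,1]$. A population mixture has the form
$$\tilde x/R=\sum_jw_j\omega_je_{i_j}+\|w\|G/R .$$
Clipping only reduces the error, so $4L^{\rm mix}(f_0)\le\mathbb EQ^2$, where
$$Q=\sum_is_i|\tilde x^{(i)}/R|-\sum_jw_js_{i_j}.$$
By symmetry, $\mathbb EQ=0$. We bound the variance by the Efron–Stein inequality, applied to $G$ and the pairs $(i_j,\omega_j)$.

As a function of $G$, the variable $Q$ is $(\sqrt d\,\|w\|/R)$-Lipschitz. Since $\|w\|^2\le\lambda$, the Gaussian Poincaré inequality bounds the contribution of $G$ by $d\lambda/R^2$.

Next, delete the $j$-th term from both sums over $j$. Let $b_j$ be coordinate $i_j$ of what remains of $\tilde x/R$. The deletion changes $Q$ in absolute value by
$$\big||b_j+\omega_jw_j|-|b_j|-w_j\big|\le2\min(w_j,|b_j|).$$
The square of this is at most $4w_j|b_j|$, and $\mathbb E|b_j|\le1/d+\sqrt\lambda/R$. Summing over $j$ gives
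$$\frac{L^{\rm mix}(f_0)}\lambda\le\frac d{4R^2}+\frac1{\lambda d}+\frac1{R\sqrt\lambda}=O\Big(\frac1{\sqrt{\log d}}\Big).$$

Take $\delta=d^{-1/6}$. By Theorem 3.3 and Markov's inequality, with probability at least $1-\delta$ every minimizer satisfies
$$L_n^{\rm mix}(\hat f)\le L_n^{\rm mix}(f_0)\le L^{\rm mix}(f_0)+\Gamma/\delta .$$
Corollary 3.2 with $\varepsilon=1$ completes the proof. ∎
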